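\documentclass[a4paper,10pt,abstracton]{scrartcl}
\usepackage[margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Sharp Approximation Threshold for Selecting Relevant Scenarios in Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of choosing $k$ scenarios from a discrete uncertainty set so that the resulting lower bound for a robust optimization problem is as large as possible. Over polyhedra this problem is known to be NP-hard. We determine how many scenarios an efficient algorithm needs to recover a fraction $\beta\in(0,1)$ of the best such bound. If the polyhedron has $N$ vertices, then $\lceil k\ln N/(1-\beta+\beta\ln\beta)\rceil$ scenarios suffice. They can be found in expected polynomial time from an outer description, even if $N$ is exponential. For every $\beta$ and every $\varepsilon>0$, reducing this number by a factor $1-\varepsilon$ is NP-hard, already on the simplex with binary costs. The same threshold holds for two-stage linear problems and for sparse strategies in zero-sum games.
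\end{abstract}

\section{Introduction}

Cost data in operations research are rarely known exactly, and often only a long list of past observations is available. Robust optimization with discrete uncertainty treats each observation as a scenario and asks for a solution whose worst cost is smallest \cite{KY}. Iterative methods such as column-and-constraint generation \cite{ZZ} approach this task through master problems that contain few scenarios and yield lower bounds. Goerigk and Kurtz \cite{GK} asked for the $k$ scenarios that make this bound largest, and called this the \textit{Relevant Scenario Recognition Problem} (RSRP). Their Theorem~1 states that, over a polyhedron given by an outer description, the RSRP is polynomially solvable for constant $k$ and NP-hard in general. Their reduction from Set Cover separates the value zero from a positive value. Hence any multiplicative guarantee requires more than $k$ scenarios. Combined with the inapproximability of Set Cover \cite{Fei,Mos,DS}, it shows that $(1-\varepsilon)k\ln N$ scenarios are not enough, where $N$ is the number of vertices. This bound does not depend on the quality that is demanded.

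Subsequent work has produced scenario reduction methods with instance-dependent guarantees \cite{GKh}, an NP-completeness result for smallest sufficient subsets \cite{FGK}, and a greedy selection rule with a posteriori bounds \cite{Lin}. The objective is not submodular \cite{Afi,Lin}, so the usual greedy analysis does not apply. On the simplex, the RSRP asks for the best mixed strategy with support size $k$ in a zero-sum game; see \cite{GZ} for hardness and \cite{Afi} for exact methods. Sampling from an optimal strategy gives near-optimal strategies of small support \cite{Alt,LY}. For payoffs in $[0,1]$ and game value $v$, relative error $\xi$ is reached with $O(\ln N/(v\xi^2))$ pure strategies, and there are games in which this many are needed \cite{KlY}. These results make no comparison with the best strategy of support size $k$, and $1/v$ can be exponential in the input size. The closest result we know that exploits the existence of a sparse solution is that of Bhaskara et al.\ \cite{BSZ}. If a nonnegative linear system has a $k$-sparse nonnegative solution, they find an $O(k/\xi^3)$-sparse vector with relative $\ell_1$-error $\xi$. This controls an average over the constraints, whereas a lower bound has to hold for every feasible solution.

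We ask how many scenarios are needed to obtain efficiently a fraction $\beta$ of the best bound from $k$ scenarios. The answer is governed by the exponent of the lower tail of the Poisson distribution,
\[
h(\beta):=1-\beta+\beta\ln\beta ,
\]
which decreases from $1$ to $0$ on the interval $(0,1)$.

\textit{We obtain the following results.} We give an algorithm that reaches the fraction $\beta$ with $\lceil k\ln N/h(\beta)\rceil$ scenarios. It works with an outer description, its expected running time is polynomial also when $k$ is part of the input, and the number of scenarios does not depend on the magnitude of the costs. To our knowledge, no such guarantee was known for the RSRP. We then prove that the same task with $(1-\varepsilon)k\ln N/h(\beta)$ scenarios is NP-hard, for every $\beta$ and every $\varepsilon>0$. This strengthens the hardness statement of \cite[Theorem~1]{GK} to a threshold that is exact including its leading constant. It exceeds the bound inherited from Set Cover by the factor $1/h(\beta)$, which is about $6.5$ for $\beta=0.5$, about $193$ for $\beta=0.9$, and unbounded as $\beta\to1$. Both results extend to two-stage linear problems.

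\section{Preliminaries}\label{sec:prelim}

\subsection{Robust Optimization}

Let $X\subset\R^n$ be a rational polyhedron given by an outer description. We denote its vertex set by $V$ and assume $N:=|V|\ge2$. Let $c^1,\ldots,c^m\in\mathbb{Q}^n$ be the scenarios. A nonempty set $\I\subset[m]:=\{1,\ldots,m\}$ defines a master problem with value
\[
\LB(\I):=\min_{x\in X}\ \max_{i\in\I}\ (c^i)^\top x .
\]
This value is monotone in $\I$, and $\LB([m])$ is the robust optimum. We assume that the deterministic problem is bounded in every scenario, so that
\[
L:=\min_{i\in[m]}\LB(\{i\})
\]
is finite. Note that $L$ is the bound given by the worst possible selection. The shifted costs $f_i(x):=(c^i)^\top x-L$ are nonnegative on $X$. Let $\Delta(\I)$ be the set of probability vectors on $\I$. By linear programming duality, and since a bounded linear program over $X$ has an optimal vertex,
\begin{equation}\label{eq:dual}
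\LB(\I)-L=\max_{\lambda\in\Delta(\I)}\ \min_{x\in V}\ \sum_{i\in\I}\lambda_i f_i(x).
\end{equation}
For given $\lambda$, a vertex attaining the inner minimum can be computed in polynomial time.

\subsection{Two-stage Robust Optimization}\label{sec:prelim2}

In the two-stage linear case, the feasible pairs $(x,y)$ of first- and second-stage decisions form a nonempty rational polytope $P$, given by an outer description. For first-stage costs $c$ and second-stage scenarios $d^1,\ldots,d^m$ we set
\[
P_m:=\{(x,y^1,\ldots,y^m):(x,y^i)\in P\ \ \forall i\in[m]\},\qquad
\LB(\I):=\min_{P_m}\ \max_{i\in\I}\ \left(c^\top x+(d^i)^\top y^i\right).
\]
Here $V$ denotes the set of first-stage parts of the vertices of $P_m$. The numbers $N\ge 2$ and $L$ are defined as before.

\section{The Approximability of Relevant Scenario Recognition}

For $k\in[m]$, the RSRP is the problem
\begin{equation}\tag{RSRP}
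\OPT_k:=\max\{\LB(\I):\ \I\subset[m],\ 1\le|\I|\le k\}.
\end{equation}
We call a set $\I$ \textit{$\beta$-approximate} if
\[
\LB(\I)-L\ \ge\ \beta\,(\OPT_k-L).
\]
This notion makes sense for costs of any sign. If all objective values are nonnegative, then $L\ge0$, and a $\beta$-approximate set satisfies $\LB(\I)\ge\beta\,\OPT_k$.

\begin{theorem}\label{thm:main}
Let $\beta\in(0,1)$ be rational.
\begin{enumerate}[(a)]
\item There is a randomized algorithm that, given an instance, $\beta$, and an integer $K\ge k\ln N/h(\beta)$, always returns a $\beta$-approximate set of at most $K$ scenarios. Its expected running time is polynomial in the input size and $1/(1-\beta)$. If $V$ is listed in the input, the algorithm can be made deterministic.
\item For fixed $\beta$ and fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases, even if $X$ is the standard simplex in $\R^N$ and all scenarios lie in $\{0,1\}^N$:
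\begin{itemize}
\item[] \textup{(Yes)} $\OPT_k=\LB([m])=1/k$.
\item[] \textup{(No)} $\LB(\I)<\beta/k$ for all $\I$ with $|\I|\le(1-\varepsilon)\,k\ln N/h(\beta)$.
\end{itemize}
\end{enumerate}
\end{theorem}

Part (a) is proved in Section~\ref{sec:alg} and part (b) in Section~\ref{sec:hard}. Since $\LB(\I)$ can be evaluated by linear programming, part (b) shows that the number of scenarios in (a) cannot be reduced by a factor $1-\varepsilon$ unless $\mathrm{NP}=\mathrm{ZPP}$, or unless $\mathrm{P}=\mathrm{NP}$ in the deterministic case. This holds even on instances where $k$ scenarios attain the robust optimum.

Note that an upper bound on $N$ is enough to choose $K$. For example, if the vertices are binary vectors with at most $q$ ones, then $\ln N\le q\ln(n+1)$. A basic optimal dual solution always yields $n+1$ scenarios that attain the robust optimum, so part (a) is of interest for $K\le n$.

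On the simplex, \eqref{eq:dual} shows that $\OPT_k$ is the best value a player can guarantee with support size $k$ in the $m\times N$ matrix game with rows $c^i$. Since $h(1-\xi)=\xi^2/2+O(\xi^3)$, the threshold for coming within relative error $\xi$ of this value in a nonnegative game is a support size of $(2+O(\xi))\,k\ln N/\xi^2$.

The two-stage case has the same threshold. The short proof is given in the appendix.

\begin{theorem}\label{thm:two}
With the definitions of Section~\ref{sec:prelim2}, both parts of Theorem~\ref{thm:main} hold for two-stage linear problems.
\end{theorem}

\section{Sampling Algorithm}\label{sec:alg}

We do not sample scenarios in proportion to their dual multipliers, since a scenario with a tiny multiplier and huge costs may be essential. Instead we sample pairs of a scenario and a multiplier, and cap the contribution of each pair at a target value. The sampling distribution should satisfy one covering constraint per vertex. Because of the cap, finding a violated constraint is a concave minimization problem over $X$. We avoid this problem by showing that, with sufficient probability, a sample either succeeds or reveals a violated constraint through a single linear program.

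Capping coefficients before rounding is standard for covering integer programs; see e.g.\ \cite{CHS}. Alternating between sampling and reweighting goes back to \cite{Cla,BG}, and we analyze the reweighting by the usual multiplicative weights argument \cite{AHK}.

\subsection{The Method for a Fixed Target}

We may assume $K<m$, since otherwise we return $[m]$. Set
\[
t^*:=\OPT_k-L,\qquad \theta:=\ln\frac1\beta,\qquad \eta:=\frac{(1-\beta)^2}{32k},\qquad \delta:=\frac{\eta}{2k},\qquad G:=\left\lceil\frac k\eta\right\rceil .
\]
Let $J:=[m]\times\{1/G,2/G,\ldots,1\}$, and write its elements as $j=(i(j),w_j)$. For a target $t>0$ and $x\in V$, define $u(x)\in[0,1]^J$ by
\[
u_j(x):=\min\{1,\ w_jf_{i(j)}(x)/t\}.
\]
Algorithm~\ref{alg} maintains a probability vector $p$ on $J$. An \textit{update with} $g\in[-1,1]^J$ replaces every $p_j$ by $p_j(1+\delta g_j)/(1+\delta p^\top g)$.

\begin{algorithm}[htb]
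\caption{(Scenario selection for target $t$)}\label{alg}
\begin{algorithmic}
\State let $p$ be uniform on $J$
\While{fewer than $R:=\lceil |J|/\delta^2\rceil$ updates have been made}
\If{$k\,p^\top w>1+2\eta$}
\State update with $g=-w$
\Else
\State draw $j_1,\ldots,j_K$ independently from $p$ and set $W=\sum_{s=1}^K w_{j_s}$
\State compute $\hat x\in V$ minimizing $F(x)=\sum_{s=1}^K w_{j_s}f_{i(j_s)}(x)$
\If{$F(\hat x)\ge(1+\eta)\beta tW$}
\State \Return $\I=\{i(j_1),\ldots,i(j_K)\}$
\ElsIf{$k\,p^\top u(\hat x)<1-\eta$}
\State update with $g=u(\hat x)$
\EndIf
\EndIf
\EndWhile
\State \Return failure
\end{algorithmic}
\end{algorithm}

The function $F/W$ is a convex combination of the $f_i$ with $i\in\I$. Hence, by \eqref{eq:dual}, every returned set satisfies
\begin{equation}\label{eq:return}
|\I|\le K\qquad\text{and}\qquad \LB(\I)-L\ge(1+\eta)\beta t .
\end{equation}

\subsection{Analysis}

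\begin{lemma}\label{lem:updates}
If $t\le t^*$, then Algorithm~\ref{alg} never returns failure.
\end{lemma}
\begin{proof}
By monotonicity there is an optimal set $\I^*$ with exactly $k$ elements. Let $\lambda$ attain the maximum in \eqref{eq:dual} for $\I^*$. Round each $\lambda_i$ up to a positive multiple of $1/G$, which increases it by at most $1/G$. Let $p^*$ be the uniform distribution on the resulting $k$ pairs in $J$. Then
\[
k\,(p^*)^\top w\le1+\eta\qquad\text{and}\qquad k\,(p^*)^\top u(x)\ge1\quad\forall x\in V.
\]
The second inequality is clear if $u_j(x)=1$ for one of the $k$ pairs. Otherwise its left-hand side is at least $\sum_i\lambda_if_i(x)/t\ge t^*/t\ge1$.

It follows that every update uses a vector $g$ with $(p^*-p)^\top g\ge\eta/k=2\delta$. We have $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$. So each update increases $\sum_jp_j^*\ln p_j$ by
\[
\sum_{j\in J}p^*_j\ln(1+\delta g_j)-\ln(1+\delta p^\top g)\ \ge\ \delta(p^*-p)^\top g-\delta^2\ \ge\ \delta^2 .
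\]
The sum $\sum_jp_j^*\ln p_j$ starts at $-\ln|J|$ and is never positive. Hence there are at most $\delta^{-2}\ln|J|<R$ updates.
\end{proof}

\begin{lemma}\label{lem:progress}
For every $t>0$, an iteration that draws a sample returns a set or makes an update with probability at least $\eta/(\theta k)$.
\end{lemma}
\begin{proof}
In such an iteration $k\,p^\top w\le1+2\eta$. Define
\[
V_p:=\{x\in V:\ k\,p^\top u(x)\ge1-\eta\},\qquad U(x):=\sum_{s=1}^Ku_{j_s}(x),\qquad M:=\min_{x\in V_p}U(x).
\]
If $V_p=\emptyset$, the iteration always returns or updates, and the claim holds as $\eta\le1-\beta\le\theta$. So let $V_p\ne\emptyset$. Call the sample \textit{good} if $M\ge(1+\eta)\beta W$. If the sample is good and $\hat x\in V_p$, then $F(\hat x)\ge tU(\hat x)\ge tM$, and a set is returned. If $\hat x\notin V_p$, the iteration returns or updates. It therefore suffices to bound the probability of a good sample.

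Let $z:=(1-\beta)(1-\eta)/k$. By convexity, $\beta^u\le1-(1-\beta)u$ for $u\in[0,1]$. Thus $\E[\beta^{U(x)}]\le(1-z)^K$ for all $x\in V_p$. Moreover,
\[
-k\ln(1-z)\ \ge\ kz+\frac{kz^2}{2}\ \ge\ 1-\beta-\eta+\frac{(1-\beta)^2}{8k}\ =\ 1-\beta+3\eta .
\]
Jensen's inequality gives $\theta\,\E[M]\ge-\ln\E[\beta^M]$. Using $\ln N\le Kh(\beta)/k$ and $h(\beta)=1-\beta-\beta\theta$, we obtain
\begin{equation}\label{eq:M}
\theta\,\E[M]\ \ge\ -\ln\sum_{x\in V_p}\E[\beta^{U(x)}]\ \ge\ -K\ln(1-z)-\ln N\ \ge\ \frac Kk(\beta\theta+3\eta).
\end{equation}
Since $(1+\eta)(1+2\eta)\le1+4\eta$ and $\beta\theta\le1/e<1/2$, we also have
\begin{equation}\label{eq:W}
\theta(1+\eta)\beta\,\E[W]\ \le\ \frac Kk\,\beta\theta(1+4\eta)\ \le\ \frac Kk(\beta\theta+2\eta).
\end{equation}
So $M-(1+\eta)\beta W$ has expectation at least $\eta K/(\theta k)$. As it never exceeds $K$, it is nonnegative with probability at least $\eta/(\theta k)$.
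\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The number $t^*$ is a difference of optimal values of linear programs formed from the input. Hence we can compute a polynomially bounded integer $b$ such that $t^*=0$ or $2^{-b}\le t^*\le2^b$. Run Algorithm~\ref{alg} for each of the $O(b/\eta)$ targets $t=2^{-b}(1+\eta)^r\le2^b$, $r=0,1,\ldots$ Among $\{1\}$ and all returned sets, output one with the largest bound. If $t^*=0$, every set is $\beta$-approximate. Otherwise some target satisfies $t\le t^*\le(1+\eta)t$, and the output is $\beta$-approximate by Lemma~\ref{lem:updates} and \eqref{eq:return}.

By Lemma~\ref{lem:progress}, the expected number of iterations per target is at most $R\theta k/\eta$, and $\theta$ is bounded by the encoding length of $\beta$. Each iteration solves at most one linear program over $X$. Up to normalization, each $p_j$ is a product of at most $R$ rationals of polynomial length. So the expected running time is polynomial.

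If $V$ is listed, we derandomize with a pessimistic estimator \cite{Rag}. Whenever there is a vertex $x\notin V_p$, we update with $u(x)$ instead of sampling; Lemma~\ref{lem:updates} remains valid. If $V_p=V$, consider
\[
\Phi_s:=-\frac1\theta\ln\sum_{x\in V}\E\big[\beta^{U(x)}\mid j_1,\ldots,j_s\big]-(1+\eta)\beta\,\E[W\mid j_1,\ldots,j_s].
\]
The estimates in \eqref{eq:M} and \eqref{eq:W} give $\Phi_0\ge\eta K/(\theta k)$. By Jensen's inequality, $\E[\Phi_{s+1}\mid j_1,\ldots,j_s]\ge\Phi_s$. The conditional expectations are explicit products and sums, so in polynomial time we can choose $j_{s+1}$ with $\Phi_{s+1}\ge\Phi_s-\eta/(\theta k)$. Then $0\le\Phi_K\le M-(1+\eta)\beta W$. The chosen sample is good, and a set is returned.
\end{proof}

\section{Matching Hardness}\label{sec:hard}

The outer structure of our reduction, which attaches a gadget to each tuple of edges with a common endpoint in a Label Cover instance, follows the Set Cover reductions of Feige \cite{Fei} and Moshkovitz \cite{Mos}. Two difficulties arise that are absent there. First, the selected scenarios may cover every coordinate many times, so we need a gadget that controls how much weight covers a coordinate. Second, the multipliers in \eqref{eq:dual} are arbitrary. A solution can therefore spend many scenarios on one part of the instance and large multipliers on another.

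\subsection{Ingredients}

A \textit{Label Cover} instance consists of a bipartite multigraph $(A,B,E)$ without isolated vertices, a probability distribution on $E$ with full support, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(a,b)$ if $\pi_e$ maps the label of $a$ to the label of $b$. The value of the instance is the maximum, over all labelings, of the probability that a random edge is satisfied. Let $\nu$ denote the instance size, which bounds $|A|$, $|B|$, $|E|$ and $|\Sigma|$. Dinur and Steurer \cite[Corollary~1.4]{DS} proved that, for every constant $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-c}$. We take $c=3$.

We may assume that the left endpoint of a random edge is uniform on $A$. To see this, let $q_a$ be the probability of $a$, and replace $a$ by $\lceil\nu^2q_a\rceil$ copies, each carrying all edges of $a$. Draw an edge by choosing a uniform copy and then using the original distribution conditioned on $a$. Value $1$ is preserved. The copies of $a$ have total probability at most $q_a+\nu^{-2}$, and an optimal labeling may give them all the same label. So the value grows by at most $1/\nu$. Writing $\nu$ again for the new size, it is NP-hard to distinguish value $1$ from value at most $\zeta$, where $\zeta=O((\ln\nu)^{-3})$.

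The next two lemmas deal with the two difficulties above and are proved in the appendix. The first describes the gadget. Hashing into small blocks to obtain a deterministic construction is an idea of Naor et al.\ \cite{NSS}.

\begin{lemma}\label{lem:bins}
Let $\alpha>0$ and $\rho\in(0,1)$ satisfy $\alpha h(\rho)<1$. There is a $D_0$ such that the following holds for all integers $D\ge D_0$ and $T\ge1$. Place at most $\alpha TD\ln D$ balls with nonnegative weights of total $\Gamma$ into a table with $T$ rows and $D$ columns. Suppose that the rows of the balls are uniform and $3$-wise independent, their columns are uniform and $D^2$-wise independent, and the family of rows is independent of the family of columns. Take a cell of minimum weight in each row. Then the expected total weight of these cells is at most $\rho\Gamma/D$.
\end{lemma}

The second lemma will show that exchanging scenarios for multiplier weight gives no advantage.

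\begin{lemma}\label{lem:convex}
For every $\beta\in(0,1)$ there is a $\gamma>0$ with the following property. For every $\kappa$ with $0<\kappa<1/h(\beta)+\gamma$, there is a finite set $\mathcal F$ of pairs $(\alpha,\rho)\in(0,\infty)\times(0,1)$ with $\alpha h(\rho)<1$ such that, for all $\ell,w\ge0$,
\[
\ell+\gamma w\le\kappa\quad\Longrightarrow\quad \ell<\alpha\ \text{ and }\ \rho w<\beta\ \text{ for some }(\alpha,\rho)\in\mathcal F .
\]
\end{lemma}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\gamma$ from Lemma~\ref{lem:convex} and fix $\kappa$ with
\[
\kappa_0:=\frac{1-\varepsilon^2}{h(\beta)}+\gamma\ <\ \kappa\ <\ \frac1{h(\beta)}+\gamma .
\]
Let $\mathcal F$ be the corresponding finite set. Let $D\ge4$ be a power of two for which Lemma~\ref{lem:bins} holds for every pair in $\mathcal F$, and put $C:=D+2(D^2+3)$. These constants depend only on $\beta$ and $\varepsilon$.

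\medskip\noindent\textit{Construction.}
Consider a Label Cover instance as above, where we may assume that $\nu$ is large. Let $T$ be the smallest power of two with $T\ge(C/\varepsilon)\ln\nu$, and put $\Lambda:=T\ln D$. Let $Q$ be the smallest power of two with $Q\ge\nu$. Then $T$ and $D$ divide $Q$. Identify $\Sigma$ with a subset of the field $\mathbb F_Q$, and fix maps $\mathbb F_Q\to[T]$ and $\mathbb F_Q\to\Z_D$, each with fibers of equal size.

Let $\mathcal H$ be the family of all pairs $(\varphi,\psi)$, where $\varphi:\Sigma\to[T]$ is a polynomial of degree less than $3$ followed by the first map, and $\psi:\Sigma\to\Z_D$ is a polynomial of degree less than $D^2$ followed by the second. We index $\mathcal H$ by the coefficients, so $|\mathcal H|=Q^{D^2+3}$. For a uniform member of $\mathcal H$, the functions $\varphi$ and $\psi$ are independent. Their values are uniform and $3$-wise and $D^2$-wise independent, respectively.

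A \textit{star} is a tuple $(e_r)_{r\in\Z_D}$ of edges $e_r=(a_r,b)$ with a common right endpoint, where repetitions are allowed. Let $\Omega$ be the set of all triples
\[
\omega=\big((e_r)_r,\ (\varphi,\psi),\ \chi\big)
\]
consisting of a star, a member of $\mathcal H$, and an arbitrary function $\chi:[T]\to\Z_D$. Let $X$ be the standard simplex in $\R^\Omega$. Then $N=|\Omega|\le\nu^D(2\nu)^{D^2+3}D^T\le\nu^CD^T$. Hence $N$ is polynomial in $\nu$, and
\begin{equation}\label{eq:N}
\ln N\le\varepsilon T+\Lambda\le(1+\varepsilon)\Lambda .
\end{equation}
Set $k:=|A|$. For every $(a,\sigma)\in A\times\Sigma$ we create a scenario $c^{a,\sigma}\in\{0,1\}^\Omega$. We set $c^{a,\sigma}_\omega=1$ if and only if there is an $r\in\Z_D$ such that
\begin{equation}\label{eq:cover}
a_r=a,\qquad \tau:=\pi_{e_r}(\sigma)\text{ is defined},\qquad\text{and}\qquad \psi(\tau)+r=\chi(\varphi(\tau)).
\end{equation}
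The construction takes deterministic polynomial time.

A \textit{random star} is obtained by taking the right endpoint $b$ of a random edge and then drawing $D$ independent edges conditioned on ending in $b$. Each $e_r$ is distributed as a random edge, so each $a_r$ is uniform on $A$.

\medskip\noindent\textit{Value $1$ gives case (Yes).}
Take a labeling $(\sigma_a)_{a\in A}$, $(\tau_b)_{b\in B}$ that satisfies all edges, and select the $k$ scenarios $(a,\sigma_a)$. Consider any $\omega$, and let $b$ be the right endpoint of its star. For $r=\chi(\varphi(\tau_b))-\psi(\tau_b)$, the scenario $(a_r,\sigma_{a_r})$ satisfies \eqref{eq:cover}. So the selected scenarios sum to at least $1$ in every coordinate, which gives $\OPT_k\ge1/k$.

Conversely, let $x\in X$ be the distribution of $\omega$ obtained from a random star and independent uniform $(\varphi,\psi)$ and $\chi$. For each scenario and each $r$, condition \eqref{eq:cover} has probability at most $1/(kD)$. Hence $x$ costs at most $1/k$ in every scenario, and $\OPT_k=\LB([m])=1/k$.

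\medskip\noindent\textit{Value at most $\zeta$ gives case (No).}
Let $|\I|\le(1-\varepsilon)k\ln N/h(\beta)$ and let $\lambda\in\Delta(\I)$ be arbitrary. By \eqref{eq:dual}, it suffices to find $\omega\in\Omega$ with
\begin{equation}\label{eq:goal}
\sum_{(a,\sigma)\in\I}\lambda_{a,\sigma}\,c^{a,\sigma}_\omega<\frac\beta k .
\end{equation}
Write $\I_a:=\{\sigma:(a,\sigma)\in\I\}$ and $\lambda_a:=\sum_{\sigma\in\I_a}\lambda_{a,\sigma}$. For a star define
\[
\ell:=\frac1{D\Lambda}\sum_{r\in\Z_D}|\I_{a_r}|,\qquad w:=\frac kD\sum_{r\in\Z_D}\lambda_{a_r},\qquad S_r:=\pi_{e_r}(\I_{a_r}).
\]
For a random star we have $\E[w]=1$ and, by \eqref{eq:N}, $\E[\ell]=|\I|/(k\Lambda)\le(1-\varepsilon^2)/h(\beta)$. Call a star \textit{light} if $\ell+\gamma w\le\kappa$. By Markov's inequality, a random star is light with probability at least $1-\kappa_0/\kappa$, which is a positive constant. In a light star, every $\I_{a_r}$ has at most $Z:=\kappa D\Lambda=O(\ln\nu)$ elements.

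Fix $r\ne r'$. We claim that the event
\begin{equation}\label{eq:collision}
|\I_{a_r}|\le Z,\qquad|\I_{a_{r'}}|\le Z,\qquad S_r\cap S_{r'}\ne\emptyset
\end{equation}
has probability at most $Z^2\zeta$. Label each $a\in A$ by a uniform element of $\I_a$. For each $b\in B$, draw an edge $e'=(a',b)$ conditioned on ending in $b$, draw a uniform $\sigma'\in\I_{a'}$, and label $b$ by $\pi_{e'}(\sigma')$. All choices are independent, and labels left undefined are chosen arbitrarily. If $e$ is a random edge and $e'$ is the edge drawn at its right endpoint, then $(e,e')$ is distributed as $(e_r,e_{r'})$. Whenever this pair satisfies \eqref{eq:collision}, the edge $e$ is satisfied with probability at least $Z^{-2}$. Since no labeling has value above $\zeta$, the claim follows.

We have $D^2Z^2\zeta=O(1/\ln\nu)<1-\kappa_0/\kappa$ for large $\nu$. So there is a light star whose sets $S_r$ are pairwise disjoint. Fix such a star. By Lemma~\ref{lem:convex}, there is a pair $(\alpha,\rho)\in\mathcal F$ with $\ell<\alpha$ and $\rho w<\beta$.

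Regard each $\tau\in\bigcup_rS_r$ as a ball, and let $r(\tau)$ be the unique index with $\tau\in S_{r(\tau)}$. With $r=r(\tau)$, give the ball the weight
\[
\sum_{\sigma\in\I_{a_r}:\ \pi_{e_r}(\sigma)=\tau}\lambda_{a_r,\sigma}.
\]
There are at most $\ell D\Lambda<\alpha TD\ln D$ balls, and their total weight is at most $Dw/k$. Place $\tau$ in row $\varphi(\tau)$ and column $\psi(\tau)+r(\tau)$. For uniform $(\varphi,\psi)\in\mathcal H$, the assumptions of Lemma~\ref{lem:bins} hold. Hence there are $(\varphi,\psi)\in\mathcal H$ and $\chi:[T]\to\Z_D$ such that the cells $(s,\chi(s))$, $s\in[T]$, have total weight at most $\rho w/k<\beta/k$.

Let $\omega$ consist of the fixed star and these functions. If $(a,\sigma)\in\I$ has $c^{a,\sigma}_\omega=1$, take $r$ and $\tau$ from \eqref{eq:cover}. Then $\tau\in S_r$, so $r=r(\tau)$ and the ball $\tau$ lies in one of the chosen cells. Moreover, $\lambda_{a,\sigma}$ is one of the summands of its weight. The left-hand side of \eqref{eq:goal} is therefore at most the total weight of the chosen cells, which proves \eqref{eq:goal}.
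\end{proof}

\section{Conclusions}

The NP-hardness of the RSRP leaves open how much can be gained by allowing additional scenarios. We have answered this question for one- and two-stage problems over polyhedra. For every fraction $\beta\in(0,1)$ of the best $k$-scenario bound, the task passes from NP-hard to efficiently solvable at $k\ln N/h(\beta)$ scenarios.

Two questions remain. Our algorithm is deterministic only if the vertices are listed, and we do not know whether randomness can be avoided for outer descriptions. Furthermore, for a combinatorial feasible set over which linear functions can be optimized efficiently, the algorithm applies to the convex hull, but its guarantee then refers to the relaxed master problem. It would be useful to know which guarantees can be obtained in polynomial time relative to the integer master problem.

\appendix
\section*{Appendix}

\paragraph*{Proof of Theorem \ref{thm:two}}\ \\
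Define $f_i(x):=c^\top x+\min\{(d^i)^\top y:(x,y)\in P\}-L$. These functions are nonnegative on $V$ and can be evaluated by linear programming. For $\lambda\in\Delta(\I)$, minimize $\sum_{i\in\I}\lambda_i(c^\top x+(d^i)^\top y^i)$ over $P_m$. For fixed $x$ this problem separates over the $y^i$ and has value $L+\sum_i\lambda_if_i(x)$. So the first-stage part of an optimal vertex of $P_m$ lies in $V$, has polynomial encoding length, and minimizes $\sum_i\lambda_if_i$. Linear programming duality over $P_m$ now gives \eqref{eq:dual}. Section~\ref{sec:alg} uses only these facts and the polynomial encoding length of $t^*$, so part (a) follows. For part (b), take $P=\{(x,x):x\in X\}$, $c=0$ and $d^i=c^i$. This changes neither $V$ nor any value $\LB(\I)$. \qed

\paragraph*{Proof of Lemma \ref{lem:bins}}\ \\
Choose $\alpha'>\alpha$ and $\rho'\in(0,\rho)$ with $\alpha'h(\rho')<1$. Put
\[
s:=\lfloor\alpha'D\ln D\rfloor,\qquad \mu:=s/D,\qquad r:=\lfloor\rho'\mu\rfloor .
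\]
All asymptotic statements refer to $D\to\infty$ and are uniform in $T$ and in the weights. In particular, we may assume $s\le D^2$.

First throw $s$ balls independently and uniformly into $D$ bins. We bound the minimum load by the standard second moment argument, as is done for the maximum load in \cite{RS}. Since $r^2/s$, $r/D$ and $s/D^2$ tend to zero, a given bin receives exactly $r$ balls with probability
\[
q=\binom sr D^{-r}\Big(1-\frac1D\Big)^{s-r}=(1+o(1))\,e^{-\mu}\frac{\mu^r}{r!}=e^{-\mu h(\rho')+o(\mu)}=D^{-\alpha'h(\rho')+o(1)},
\]
where we used Stirling's formula. Hence $Dq\to\infty$. Two given bins both receive exactly $r$ balls with probability
\[
\frac{s!}{r!\,r!\,(s-2r)!}\,D^{-2r}\Big(1-\frac2D\Big)^{s-2r}=(1+o(1))\,q^2 .
\]
So the number of bins with load $r$ has mean $Dq$ and variance $o((Dq)^2)$. By Chebyshev's inequality, it is positive with probability $1-o(1)$. The minimum load never exceeds $\mu$, so its expectation is at most $(\rho'+o(1))\mu$. Select a bin with the fewest balls, breaking ties by index. By symmetry among the balls, each ball lies in the selected bin with probability at most $(\rho'+o(1))\mu/s=(\rho'+o(1))/D$.

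Now consider the table, and call a row \textit{crowded} if it contains more than $s$ balls. Fix a ball and condition on its row. The number of other balls in this row is a sum of pairwise independent indicator variables. Its mean and variance are at most $\alpha D\ln D$. So the row is crowded with probability at most
\[
\frac{\alpha D\ln D}{(s-\alpha D\ln D)^2}=o(1).
\]
The lightest cell of any row carries at most a fraction $1/D$ of the weight of that row. Thus crowded rows contribute $o(1)\,\Gamma/D$ in expectation.

Finally, condition on the rows of all balls and consider a row that is not crowded. The columns of its balls are independent and uniform. Add independent uniform balls of weight zero until the row contains exactly $s$ balls. By the first part of the proof, the cell with the fewest balls carries in expectation at most a fraction $(\rho'+o(1))/D$ of the weight of the row. The same bound then holds for the lightest cell. Summing over all rows gives at most $(\rho'+o(1))\Gamma/D$, which is at most $\rho\Gamma/D$ for large $D$. \qed

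\paragraph*{Proof of Lemma \ref{lem:convex}}\ \\
For $s>1$ let $H(s):=h(1/s)=(s-1-\ln s)/s>0$. With $u=\ln s$ we have $H'(s)=u/s^2>0$ and $H''(s)=(1-2u)/s^3$. Hence
\[
\Big(\frac1H\Big)''=\frac{2(H')^2-HH''}{H^3}=\frac{2u^2-(e^u-1-u)(1-2u)}{s^4H^3}.
\]
The numerator is nonnegative. This is clear for $u\ge1/2$, and for $0<u<1/2$ it follows from $0\le e^u-1-u\le u^2$. So $g(w):=1/h(\beta/w)=1/H(w/\beta)$ is convex on $(\beta,\infty)$ and has a negative derivative. Set $\gamma:=-g'(1)>0$. The tangent at $w=1$ gives
\[
g(w)\ge\frac1{h(\beta)}+\gamma-\gamma w\qquad\forall w>\beta .
\]

Let $\ell,w\ge0$ with $\ell+\gamma w\le\kappa$. We claim that some $\rho\in(0,1)$ satisfies $\ell h(\rho)<1$ and $\rho w<\beta$. If $w\le\beta$, take $\rho$ close to $1$. If $w>\beta$, the tangent inequality gives $\ell<g(w)$, that is, $\ell h(\beta/w)<1$, and we take $\rho$ slightly below $\beta/w$. In both cases we can then choose $\alpha>\ell$ with $\alpha h(\rho)<1$. The open sets $\{(\ell',w'):\ell'<\alpha,\ \rho w'<\beta\}$ obtained in this way cover the compact triangle $\{(\ell,w)\ge0:\ell+\gamma w\le\kappa\}$. A finite subcover defines $\mathcal F$. \qed

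\end{document}
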